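\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\begin{document}
\title{Saddle Points of an AND-OR Tree: Repeated Depth-First Search under an Unknown Independent Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider depth-first search of a uniform binary AND-OR tree with $n$ leaves. Suzuki and Niida [2015, Ann. Pure Appl. Logic] examined the independent distributions (ID) under which the root has the value 0 with a given probability $r$, where $0<r<1$. They showed that the hardest one is the independent identical distribution (IID). In their result, the algorithm is chosen after the distribution. We ask whether the same equilibrium value can be guaranteed by a searcher who is never told the distribution, but who solves $m$ independent instances drawn from it and pays for every probe. We show that the value is attained exactly with finitely many instances, and we determine how many are needed. For fixed $r$, the number is $n^{\mu}$ up to factors polylogarithmic in $n$, where $\mu=0.2738\ldots$. Above this range, the IID and a variant of the killer heuristic form a saddle point. Below it, every depth-first strategy pays at least twice the equilibrium value against some ID. We also determine the depth-first minimax cost for every $m$, up to polylogarithmic factors. For height at least 2, the same results hold without the constraint on the root.
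\end{abstract}

\section{Introduction}

The efficiency of alpha-beta pruning depends on the order in which moves are examined. This dependence was analyzed by Knuth and Moore \cite{KM75}. For bi-valued leaves that are independent and identically distributed, Pearl \cite{Pe80} computed the cost of depth-first search, and Tarsi \cite{Ta83} proved that no other algorithm is better.

Our object is a uniform binary AND-OR tree of height $h$, with $n=2^h$ leaves. The values of the leaves are drawn from an independent distribution (ID). If all the leaves share one probability, the ID is called an IID. The probability of a node means the probability of the value 0, and the cost means the expected number of probed leaves. Unless we say otherwise, algorithms are depth-first.

Liu and Tanaka \cite{LT07} stated that the hardest ID is an IID. Suzuki and Niida proved this by way of the following result. Here, $d_r$ denotes the IID whose root has probability $r$. All depth-first algorithms have the same cost against $d_r$, and we denote it by $c_h(r)$.

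\begin{theorem} \label{thm:sn}
$($Suzuki and Niida \cite{SN15}$)$
Let $0<r<1$. Let $d$ run over the IDs whose root has probability $r$, and let $A$ run over the depth-first algorithms. Then $\max_d \min_A \mathrm{cost}(A,d)=c_h(r)$, and $d_r$ is the only maximizer.
\end{theorem}

Peng et al.\ \cite{PPNTY17} extended Theorem~\ref{thm:sn} to balanced multi-branching trees, and Suzuki \cite{Su18} extended it to non-depth-first algorithms. In all of these results, the algorithm knows $d$.

For the class of all distributions, such knowledge is unnecessary: by Yao's principle \cite{Ya77}, one randomized algorithm guarantees the equilibrium value against all of them. For IDs, which do not form a convex set, the principle fails. Put
\begin{equation*}
\varphi=\frac{1+\sqrt5}{2}=1.618\ldots, \qquad \lambda=\frac{1+\sqrt{33}}{4}=1.686\ldots .
\end{equation*}
For fixed $r$, the value $c_h(r)$ has order $\varphi^h$. However, a randomized algorithm that is chosen before the ID can be forced to pay order $\lambda^h$, the value found by Saks and Wigderson \cite{SW86} for correlated distributions. Sanyal \cite{Sa24} proved a separation of this kind for bounded-error algorithms.

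We ask whether experience can take the place of knowledge. An adversary fixes an ID whose root has probability $r$, and hides it. The searcher evaluates the tree in $m$ rounds, each time on a new assignment drawn from that ID. He sees only the leaves that he probes, and he pays for all of them. Let $V_h(m,r)$ be the least total cost that he can guarantee. Since the adversary may choose $d_r$, we have $V_h(m,r)\ge m\,c_h(r)$. Does equality ever hold? If it does, how many rounds are needed?

Equality means that the searcher pays nothing above the equilibrium value for learning, although the first round is counted. Our answer involves two more constants. We define $s$ by $1+\varphi^{-s}=\lambda$, and then we have
\begin{equation*}
s=0.7827\ldots, \qquad \mu:=\frac{\log_2(\lambda/\varphi)}{1-s}=0.2738\ldots .
\end{equation*}

\noindent
\textbf{Main Theorem} (Theorem~\ref{thm:main})
\textit{
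Let $0<r<1$. There is a constant $K$, depending only on $r$, such that the following hold for depth-first strategies and all $h,m\ge1$.
\begin{enumerate}
\item If $m\ge Kh^{14}n^{\mu}$ then $V_h(m,r)=m\,c_h(r)$.
\item If $m\le n^{\mu}/(Kh^{3})$ then $V_h(m,r)\ge 2m\,c_h(r)$.
\item $K^{-1}h^{-1/2}m^s\lambda^h\le V_h(m,r)\le m\,c_h(r)+Kh\,m^s\lambda^h$.
\end{enumerate}
}

The first assertion is achieved by an explicit strategy, against which every ID other than $d_r$ is strictly cheaper. Hence our result contains Theorem~\ref{thm:sn}, and the proof does not use that theorem.

In the strategy, a node first examines the child that caused its last cut-off. This idea is known as the killer heuristic \cite{AN77}, or as the move-to-front rule \cite{Ri76}. We modify it in two ways. A node follows the rule for only a constant number of visits, and then freezes its order. In addition, a node does not begin to learn until its parent has frozen. The analysis rests on two lemmas, which we state informally here.

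\vspace{\baselineskip}

\noindent
\textbf{Lemma}~\ref{lem:cost}
\textit{
Against an ID whose root has probability $r$, the excess of the cost over $m\,c_h(r)$ is bounded by a sum over the visits to internal nodes. A visit before freezing adds a multiple of the squared local distance from $d_r$. A visit after freezing subtracts a multiple of the same quantity.
}

\vspace{\baselineskip}

\noindent
\textbf{Lemma}~\ref{lem:moment}
\textit{
Given any ID, let $\delta_u$ be the probability that a node $u$ is visited under the frozen order. Then the sum of $\delta_u^{\,s}$ over the nodes of depth $l$ has mean at most $2\lambda^l$.
}

\vspace{\baselineskip}

Learning a search order from data has been studied by Greiner and Orponen \cite{GO96}. For monotone stochastic problems, which include a single AND gate, Agarwal et al.\ \cite{AGNZ} obtain regret of order $\sqrt m$, up to logarithms and a polynomial in $n$. These works compare the learner with the best algorithm for the true distribution, and they allow an error term. We compare the learner with the equilibrium value. We allow no error term, and our threshold for $m$ is much smaller than $n$.

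Section~\ref{section:lemmas} defines the strategy and proves the two lemmas. Section~\ref{section:main} derives the upper bounds and matches them with a lower bound. Section~\ref{section:unconstrained} removes the constraint on the root. Section~\ref{section:deterministic} shows that, in the limit $m\to\infty$, a deterministic rule attains the equilibrium value on every balanced multi-branching tree. Section~\ref{section:remarks} discusses algorithms that are not depth-first.

\section{Notation and Conventions}

The depth of a node $v$ is denoted by $|v|$, and its children by $v0$ and $v1$. We write $v\preceq u$ if $u$ belongs to the sub-tree rooted at $v$.

We exchange the values 0 and 1 at all nodes of odd depth. After the exchange, every internal node is a NOR gate: it has the value 1 if and only if both children have the value 0. The value of the root, the costs, and the classes of IDs and IIDs are unaffected. We use this form from now on. Given an ID, let $y_v$ be the probability that $v$ has the value 0. Thus $y_v=1-y_{v0}y_{v1}$.

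A \emph{visit}\/ to a leaf is a probe of it. A visit to an internal node $v$ begins with the choice of a child, called the \emph{leader}, which is then visited. If the leader has the value 1, the visit to $v$ ends. Otherwise the other child is visited, too. A \emph{depth-first algorithm}\/ performs one visit to the root. It may choose the leaders adaptively, so it need not be directional.

A \emph{strategy}\/ performs one visit to the root in each of $m$ rounds. The assignments of the rounds are drawn independently from an ID $d$. The choice of a leader may depend on $h$, $m$, $r$, coin tosses, and all the probes made so far, including those of earlier rounds. The expected total number of probes of a strategy $S$ is denoted by $C_m(S,d)$. We define
\begin{equation*}
V_h(m,r):=\min_S\ \max_{d:\mathrm{ID},r}C_m(S,d), \qquad
V_h(m):=\min_S\ \max_{d:\mathrm{ID}}C_m(S,d).
\end{equation*}
In the first formula, $d$ is restricted to the IDs whose root has probability $r$.

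When a leader $u$ is chosen, no leaf under $u$ has been probed in the current round. Therefore, given $d$ and the whole past, $u$ has the value 0 with probability $y_u$. We use this fact throughout.

Under $d_r$, a node of depth $j$ has probability $x_j$, where
\begin{equation} \label{eq:xj}
x_0=r, \qquad x_j=\sqrt{1-x_{j-1}}. \qquad\mbox{Hence}\qquad c_h(r)=\prod_{j=1}^h(1+x_j).
\end{equation}
Every strategy $S$ satisfies $C_m(S,d_r)=m\,c_h(r)$. We use \eqref{eq:xj} to define $c_h(0)$ and $c_h(1)$ as well.

Until the end of section~\ref{section:main}, we fix $\rho$ with $0<\rho\le1/2$, we assume $\rho\le r\le1-\rho$, and we put $k:=\lceil1/\rho\rceil$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\rho$. By the definition of $\mu$, we have
\begin{equation} \label{eq:mu}
\frac{m^s\lambda^h}{m\varphi^h}=\Bigl(\frac{n^\mu}{m}\Bigr)^{1-s}.
\end{equation}

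An assignment is \emph{reluctant}\/ if no node has two children of value 1.

\begin{proposition} \label{prop:sw}
$($Saks and Wigderson \cite{SW86}$)$

$(1)$ Suppose that every leader is chosen by a new fair coin. Then, on any assignment, a visit to a node causes on average at most $2\lambda^l$ visits to the nodes $l$ levels below it.

$(2)$ On a tree of height $l$, take the uniform distribution on the reluctant assignments with a given value of the root. Every depth-first algorithm has cost at least $\lambda^l/2$ against it.
\end{proposition}

\begin{proof}
Let $\Lambda_0(0)=\Lambda_1(0)=1$, and let
\begin{equation*}
\Lambda_0(l)=\tfrac12\Lambda_0(l-1)+\Lambda_1(l-1), \qquad \Lambda_1(l)=2\Lambda_0(l-1).
\end{equation*}
If the top node has the value $i$ then, by induction, $\Lambda_i(l)$ is an upper bound in (1) and the exact cost in (2). The recurrence has the eigenvector $(\lambda,2)$ with eigenvalue $\lambda$. Comparison with this vector gives $\lambda^l/2\le\Lambda_i(l)\le2\lambda^l$.
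\end{proof}

Put $\xi:=1/\varphi$, so that $\xi^2=1-\xi$ and $1+\xi=\varphi$.

\begin{proposition} \label{prop:iid}
We have $\rho\le x_j\le1-\rho^2$ for all $j$. Moreover, for every finite set $I$ of indices,
\begin{equation*}
\prod_{j\in I}x_j\asymp\varphi^{-|I|}, \qquad
\prod_{j\in I}(1+x_j)\asymp\varphi^{|I|}, \qquad
\prod_{j\in I}(1+x_j^s)\asymp\lambda^{|I|}.
\end{equation*}
\end{proposition}

\begin{proof}
Since $\rho+\rho^2\le1$, we have $\sqrt{1-\rho}\le1-\rho^2$. Thus $x\mapsto\sqrt{1-x}$ maps $[\rho,1-\rho^2]$ into itself.

From $x_{j+1}^2-\xi^2=\xi-x_j$ we get $|x_j-\xi|=(x_{j+1}+\xi)|x_{j+1}-\xi|$. With $t=x_{j+2}$, we have
\begin{equation*}
(x_{j+1}+\xi)(x_{j+2}+\xi)=(\varphi-t^2)(t+\xi)=1+t(1-t)(t+\varphi)\ge1+\rho^3 .
\end{equation*}
Hence $|x_{j+2}-\xi|\le|x_j-\xi|/(1+\rho^3)$, and $\sum_j|x_j-\xi|\lesssim1$. The logarithms of $x$, $1+x$ and $1+x^s$ are Lipschitz on $[\rho,1]$, so the three estimates follow.
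\end{proof}

\section{Relationships between Costs and Visits} \label{section:lemmas}

We define a strategy $S_k$. Each internal node is \emph{dormant}, \emph{learning}\/ or \emph{frozen}. States change only between rounds. At the beginning, the root is learning and the other internal nodes are dormant.

\begin{itemize}
\item A dormant node chooses its leader by a new fair coin at every visit.
\item A learning node stores a leader. It is chosen by a new fair coin at the first learning visit. After a visit in which the leader has the value 0 and the other child has the value 1, the other child becomes the stored leader.
\item After its $k$-th learning visit, the node becomes frozen and its internal children become learning. A frozen node uses its stored leader forever.
\end{itemize}

The rules do not refer to $m$, and they refer to $r$ only through $k$. Note that all the internal nodes strictly below an unfrozen node are dormant.

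Fix an arbitrary ID $d$. Its root need not have probability $r$. For an internal node $v$, we write
\begin{equation*}
y_{v0}=z-e, \qquad y_{v1}=z+e, \qquad
\varepsilon_v:=\sqrt{(z-x_{|v|+1})^2+e^2}.
\end{equation*}
Then $\varepsilon_v^2\le2$, and $d=d_r$ if and only if all $\varepsilon_v$ vanish. We also put
\begin{equation*}
D:=y_{v0}(1-y_{v1})+y_{v1}(1-y_{v0}), \qquad \gamma_i:=\sum_{l=0}^{i-1}(1-D)^l .
\end{equation*}
The quantities $z$, $e$, $D$ and $\gamma_i$ depend on $v$. We have $0\le D\le\min\{1,2z\}$ and $0=\gamma_0<1=\gamma_1\le\cdots\le\gamma_k\le k$.

The \emph{stage}\/ of $v$ in a round is the number of learning visits to $v$ in earlier rounds. Thus $v$ is frozen exactly when its stage is $k$. Put $\theta_{v0}:=\frac12+\gamma_ke$ and $\theta_{v1}:=\frac12-\gamma_ke$.

\begin{proposition} \label{prop:leader}
The following hold for $S_k$ and every internal node $v$.

$(1)$ Given that $v$ is visited in a specified round and has stage $i$, its leader is $v0$ with probability $\frac12+\gamma_ie$.

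$(2)$ Let $u$ be a child of $v$. Given the history up to the moment at which $v$ becomes learning, the probability that $v$ freezes with leader $u$ is at most $\theta_u$.
\end{proposition}

\begin{proof}
At a dormant visit, the stage is 0 and the coin is fair. For the other visits, we condition on the history up to the moment at which $v$ becomes learning, and on all later values of the leaves outside the sub-tree of $v$. From that moment, all proper ancestors of $v$ are frozen. Thus $v$ is visited if and only if all of their leaders that are off the path to $v$ have the value 0. Hence our conditioning determines the later rounds in which $v$ is visited. It does not affect the coin of $v$ or the later values under $v$.

A learning visit replaces the leader $v0$ with probability $y_{v0}(1-y_{v1})=D/2-e$. It replaces the leader $v1$ with probability $D/2+e$. Therefore, if $\pi_i$ is the probability that the leader is $v0$ after $i$ learning visits, we have
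\begin{equation*}
\pi_0=\tfrac12, \qquad \pi_{i+1}-\tfrac12=(1-D)(\pi_i-\tfrac12)+e .
\end{equation*}
This gives $\pi_i=\frac12+\gamma_ie$. Both assertions follow by averaging.
\end{proof}

Let $N_v$ be the expected number of visits to $v$ in the $m$ rounds. For an internal node $v$, let $U_v$ be the expected number of those visits at which $v$ is not frozen.

The next lemma measures the cost against a tangent line of $c_h$. This choice is suggested by \cite{SN15}, where the concavity of $c_h$ is a key step.

\begin{lemma} \label{lem:cost}
There are numbers $a_j\asymp\varphi^{h-j}$ and an affine function $L$, positive on $[0,1]$, which depend only on $h$ and $r$ and have the following properties.

$(1)$ $L(r)=c_h(r)$, and $c_h(y)\le L(y)$ for $0\le y\le1$.

$(2)$ If $d$ is an ID whose root has probability $y$, then
\begin{equation} \label{eq:cost}
C_m(S_k,d)\le mL(y)+\sum_{v}a_{|v|+1}\,\varepsilon_v^2\Bigl(\frac{U_v}{\rho}-\frac{\rho^2N_v}{12}\Bigr).
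\end{equation}
Here, $v$ runs over the internal nodes.
\end{lemma}

\begin{proof}
Define positive numbers by $a_h=b_h=1$ and
\begin{equation*}
a_{j-1}=b_j+\frac{x_j}{2}a_j, \qquad
b_{j-1}=\Bigl(1+\frac{x_j}{2}+\frac1{2x_j}\Bigr)a_j .
\end{equation*}
Let $L_j(y):=a_jy+b_j(1-y)$ and $L:=L_0$. By expansion, the following holds for all $y$ and $y'$.
\begin{equation} \label{eq:step}
L_j(y)+yL_j(y')-L_{j-1}(1-yy')=a_j\Bigl(y-\frac{x_j^2+yy'}{2x_j}\Bigr)
\end{equation}
Taking $y=y'=x_j$, we get $L_{j-1}(x_{j-1})=(1+x_j)L_j(x_j)$. Hence $L(r)=c_h(r)$, and $L_j(x_j)\asymp\varphi^{h-j}$ by Proposition~\ref{prop:iid}. Since $a_j\le L_j(x_j)/\rho$ and $a_{j-1}\ge L_j(x_j)/2$, we have $a_j\asymp\varphi^{h-j}$.

Let $v$ be an internal node of depth $j-1$, and put $x=x_j$. Let $N_{v,i}$ be the expected number of visits to $v$ with leader $vi$. Then $N_{v0}=N_{v,0}+y_{v1}N_{v,1}$ and $N_{v1}=N_{v,1}+y_{v0}N_{v,0}$. By \eqref{eq:step}, we have
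\begin{gather*}
N_{v0}L_j(y_{v0})+N_{v1}L_j(y_{v1})-N_vL_{j-1}(y_v)=a_j\Delta_v,\\
\mbox{where}\quad
\Delta_v:=\sum_{i=0}^1N_{v,i}\Bigl(y_{vi}-\frac{x^2+y_{v0}y_{v1}}{2x}\Bigr).
\end{gather*}
We sum over all internal nodes. Since $L_h=1$ and the root is visited $m$ times, the sum telescopes to
\begin{equation} \label{eq:identity}
C_m(S_k,d)=mL(y)+\sum_va_{|v|+1}\Delta_v .
\end{equation}
If $d$ is an IID then $\Delta_v=-N_v(z-x)^2/(2x)\le0$. This proves (1).

By Proposition~\ref{prop:leader}, the mean of the probability of the leader at a visit of stage $i$ is $z-2\gamma_ie^2$. Since $y_{v0}y_{v1}=z^2-e^2$, the mean contribution of such a visit to $\Delta_v$ is
\begin{equation} \label{eq:pervisit}
-\frac{(z-x)^2+(4x\gamma_i-1)e^2}{2x}.
\end{equation}
For every $i$, this is at most $\varepsilon_v^2/(2x)$.

Now let $i=k$. We have $(1-D)^k\le1/(1+kD)$ and $1/k\le\rho\le x$. Therefore
\begin{equation*}
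\gamma_k\ge\frac1{D+1/k}\ge\frac1{2z+x}, \qquad\mbox{and}\qquad 4x\gamma_k-1\ge\frac{3x-2z}{2z+x}.
\end{equation*}
We claim the following.
\begin{equation} \label{eq:quadratic}
(z-x)^2+\frac{3x-2z}{2z+x}\,e^2\ \ge\ \frac{x^3}{6}\bigl((z-x)^2+e^2\bigr)
\end{equation}
Both sides are affine in $e^2$, and $0\le e^2\le z^2$. So it suffices to check the two endpoints. The case of $e=0$ is clear. At $e^2=z^2$, the left-hand side equals $x^3/(2z+x)\ge x^3/3$, while the right-hand side is at most $x^3/3$. Thus \eqref{eq:quadratic} holds, and \eqref{eq:pervisit} is at most $-x^2\varepsilon_v^2/12$ for a frozen visit.

Adding up the visits, we obtain
\begin{equation*}
\Delta_v\le\varepsilon_v^2\Bigl(\frac{U_v}{2x}-\frac{x^2}{12}(N_v-U_v)\Bigr)
\le\varepsilon_v^2\Bigl(\frac{U_v}{\rho}-\frac{\rho^2N_v}{12}\Bigr).
\end{equation*}
Together with \eqref{eq:identity}, this proves (2).
\end{proof}

To control $U_v$, we show that the frozen order concentrates the visits on few nodes. For a node $u$ with sibling $u'$, put
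\begin{equation*}
w_u:=\theta_u+(1-\theta_u)\,y_{u'}^{\,s}.
\end{equation*}
For $v\preceq u$, let $W(v,u)$ be the product of these weights along the path from $v$ to $u$, with $v$ excluded. When $v$ is the root, we write $W(u)$.

The meaning of $W(u)$ is as follows. Let $\sigma$ be a choice of leaders for the proper ancestors of $u$. Let $\Pi(\sigma)$ be the product of $\theta$ over these leaders. Let $\delta_u(\sigma)$ be the product of $y$ over those leaders that are off the path to $u$. Then $\delta_u(\sigma)$ is the probability that $u$ is visited in a round played with $\sigma$, and
\begin{equation} \label{eq:meaning}
W(u)=\sum_\sigma\Pi(\sigma)\,\delta_u(\sigma)^s .
\end{equation}

\begin{lemma} \label{lem:moment}
For every ID, every node $v$ and $0\le l\le h-|v|$, we have
\begin{equation*}
\sum_{u\succeq v,\ |u|=|v|+l}W(v,u)\le2\lambda^l .
\end{equation*}
\end{lemma}

\begin{proof}
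Let $g(y):=\xi^s+\beta(y-\xi)$ be the tangent line of $y^s$ at $\xi$. Its slope is $\beta=s\xi^{s-1}=0.869\ldots$. We have $g(y)\ge y^s$ on $[0,1]$, and $1+g(\xi)=\lambda$. Put
\begin{equation*}
\kappa:=\frac{\beta}{\sqrt5\,\lambda-\beta\xi^2}, \qquad F(y):=1+\kappa(1-y).
\end{equation*}
The denominator of $\kappa$ exceeds 3. Thus $0<\kappa<\beta/3$, and $1\le F\le2$ on $[0,1]$. By induction on $l$, it is enough to prove the following for each internal node $v$.
\begin{equation} \label{eq:potential}
w_{v0}F(y_{v0})+w_{v1}F(y_{v1})\le\lambda F(y_v)
\end{equation}

We replace $y^s$ by $g(y)$. Then the left-hand side of \eqref{eq:potential} is at most
\begin{equation*}
(\tfrac12+\gamma_ke)H(e)+(\tfrac12-\gamma_ke)H(-e),
\end{equation*}
where
\begin{align*}
H(e)&:=F(z-e)+g(z-e)F(z+e)=(1+g(z))F(z)+\beta\kappa e^2-\chi e,\\
\chi&:=\beta F(z)+\kappa(g(z)-1)=\beta+\kappa(g(1)-1)\ge\beta .
\end{align*}
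Since $\gamma_k\ge1$, the left-hand side of \eqref{eq:potential} is therefore at most
\begin{equation} \label{eq:left}
(1+g(z))F(z)-\beta(2-\kappa)e^2 .
\end{equation}
Since $1-y_v=z^2-e^2$, the right-hand side of \eqref{eq:potential} equals
\begin{equation} \label{eq:right}
\lambda(1+\kappa z^2)-\lambda\kappa e^2 .
\end{equation}

We compare \eqref{eq:left} and \eqref{eq:right} term by term. For the second terms, we have $\beta(2-\kappa)>\beta>\lambda\kappa$. The first term of \eqref{eq:left} is concave in $z$, and that of \eqref{eq:right} is convex. At $z=\xi$, both equal $\lambda(1+\kappa\xi^2)$. Their derivatives at $\xi$ are $\beta(1+\kappa\xi^2)-\lambda\kappa$ and $2\lambda\kappa\xi$. These are equal, by $1+2\xi=\sqrt5$ and the definition of $\kappa$. Hence the concave term never exceeds the convex term, and \eqref{eq:potential} holds.
\end{proof}

\section{Main Theorem} \label{section:main}

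\subsection{Recovery of the Cost of Learning}

\begin{lemma} \label{lem:upper}
There is a constant $K=K(\rho)$ with the following properties. Suppose that $d$ is an ID whose root has probability $y$, where $0\le y\le1$. Let $L$ be as in Lemma~\ref{lem:cost}.

$(1)$ For every $m$, we have $C_m(S_k,d)\le mL(y)+Kh\,m^s\lambda^h$.

$(2)$ If $m\ge Kh^{14}n^\mu$ then $C_m(S_k,d)\le mL(y)$, with equality only for $d=d_r$.
\end{lemma}

\begin{proof}
(1) Let $M_u$ be the expected number of learning visits to an internal node $u$. We apply Proposition~\ref{prop:leader}~(2) to the proper ancestors of $u$, from the root downward. It shows that they all freeze with the leaders $\sigma$ with probability at most $\Pi(\sigma)$. After that event, the probability that $u$ is visited in one of the remaining rounds is at most $\min\{1,m\delta_u(\sigma)\}\le(m\delta_u(\sigma))^s$. There are at most $k$ learning visits. Hence, by \eqref{eq:meaning},
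\begin{equation} \label{eq:learning}
M_u\le k\,m^sW(u).
\end{equation}

Let $v$ be an internal node of depth $j$, and let $j\le l<h$. Consider a visit to an unfrozen node $u\succeq v$ of depth $l$. Either $v$ is unfrozen in that round, or some node strictly below $v$ on the path to $u$ (possibly $u$ itself) is learning. Below an unfrozen node, all leaders are chosen by new coins. Thus, by Proposition~\ref{prop:sw}~(1), a visit to an unfrozen node of depth $i\le l$ causes on average at most $4\lambda^{l-i}$ visits at depth $l$. By \eqref{eq:learning} and Lemma~\ref{lem:moment}, we get
\begin{align*}
\sum_{u\succeq v,\ |u|=l}U_u
&\le4\lambda^{l-j}U_v+\sum_{i=j+1}^{l}4\lambda^{l-i}\sum_{u\succeq v,\ |u|=i}k\,m^sW(v)W(v,u)\\
&\le4\lambda^{l-j}\bigl(U_v+2kh\,m^sW(v)\bigr).
\end{align*}
We multiply by $a_{l+1}\asymp\varphi^{h-l}$ and sum over $l$. Since $\varphi<\lambda$ and $\varepsilon_u^2\le2$, the positive terms of \eqref{eq:cost} in the sub-tree of $v$ satisfy
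\begin{equation} \label{eq:positive}
\sum_{u\succeq v}a_{|u|+1}\,\varepsilon_u^2\,\frac{U_u}{\rho}\ \lesssim\ \lambda^{h-j}\bigl(U_v+h\,m^sW(v)\bigr).
\end{equation}
At the root, we have $U_v\le k$ and $W(v)=1$. Thus \eqref{eq:cost} gives assertion (1).

(2) Put $\eta:=1/(10kh)$. Call an internal node $v$ \emph{regular}\/ if $\varepsilon_v\le\eta$. Let $G$ be the set of internal nodes all of whose proper ancestors are regular. We first show that each $v\in G$ of depth $j$ satisfies
\begin{equation} \label{eq:regular}
N_v\gtrsim m\Bigl(\frac\varphi2\Bigr)^j, \qquad
W(v)\lesssim\Bigl(\frac\lambda2\Bigr)^j, \qquad
U_v\lesssim m^s\Bigl(\frac\lambda2\Bigr)^j .
\end{equation}

Let $v_0,v_1,\ldots,v_j=v$ be the path from the root, and let $1\le i\le j$. Since $v_{i-1}$ is regular, the probability of the sibling of $v_i$ is within $2\eta$ of $x_i$. At a visit to $v_{i-1}$ of any stage, the probability that $v_i$ leads is within $k\eta$ of $1/2$, by Proposition~\ref{prop:leader}~(1). Therefore such a visit reaches $v_i$ with a probability between $p_i^-$ and $p_i^+$, where
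\begin{equation*}
p_i^{\pm}:=\frac{1+x_i}{2}\pm\frac1{5h}.
\end{equation*}
In the same way, $(x_i+2\eta)^s\le x_i^s+2\eta/\rho$ gives $w_{v_i}\le(1+x_i^s)/2+1/(5h)$. The terms $1/(5h)$ change a product of at most $h$ such factors only by a bounded factor. Hence Proposition~\ref{prop:iid} gives the first two estimates in \eqref{eq:regular}.

The dormant visits to $v_i$ are those made during unfrozen visits to $v_{i-1}$. Thus $U_{v_i}\le M_{v_i}+p_i^+U_{v_{i-1}}$, and $U_{v_0}=M_{v_0}$. By \eqref{eq:learning} and the second estimate, applied to each $v_i$, we have
\begin{equation*}
U_v\lesssim\sum_{i=0}^jm^s\Bigl(\frac\lambda2\Bigr)^i\Bigl(\frac\varphi2\Bigr)^{j-i}\lesssim m^s\Bigl(\frac\lambda2\Bigr)^j .
\end{equation*}
This completes the proof of \eqref{eq:regular}.

Let $\zeta$ be the ratio \eqref{eq:mu}. Since $14(1-s)>3$, our assumption on $m$ gives $h^3\zeta\le K^{-(1-s)}$. The internal nodes are partitioned into the regular members of $G$ and the sub-trees rooted at the irregular members of $G$. We examine the contribution of each part to the sum in \eqref{eq:cost}.

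\textbf{Case 1:} $v\in G$ is regular. By \eqref{eq:regular}, we have $N_v>0$ and $U_v/N_v\lesssim\zeta$. For large $K$, the term of $v$ is therefore at most 0, and it is negative unless $\varepsilon_v=0$.

\textbf{Case 2:} $v\in G$ is not regular. Let $j=|v|$. By \eqref{eq:positive} and \eqref{eq:regular}, the positive terms in the whole sub-tree of $v$ have sum $\lesssim h\,m^s\lambda^h2^{-j}$. On the other hand, the negative term of $v$ alone has absolute value
\begin{equation*}
a_{j+1}\,\varepsilon_v^2\,\frac{\rho^2N_v}{12}\ \gtrsim\ h^{-2}\,m\,\varphi^h2^{-j}.
\end{equation*}
The ratio of the former to the latter is $\lesssim h^3\zeta$. For large $K$, the contribution of the sub-tree is negative.

Hence the sum in \eqref{eq:cost} is at most 0. It is negative unless all $\varepsilon_v$ vanish.
\end{proof}

\subsection{Hiding Reluctant Assignments in Sub-trees}

Two assignments that differ at a single leaf can be mixed to form an ID. Sanyal \cite{Sa24} uses this observation for a single round. We hide such a pair under every node of a suitable depth, and we count how many of these nodes the searcher has to visit.

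\begin{lemma} \label{lem:lower}
For all $h,m\ge1$, we have $V_h(m,r)\gtrsim h^{-1/2}m^s\lambda^h$.
\end{lemma}

\begin{proof}
If $m\ge n^\mu$, the assertion follows from $V_h(m,r)\ge m\,c_h(r)\asymp m\varphi^h$ and \eqref{eq:mu}. So assume $m<n^\mu$, and put
\begin{equation*}
l:=\lfloor\log_\varphi m\rfloor, \qquad p:=1-\frac1\lambda=0.4069\ldots, \qquad j:=\lceil l/p\rceil .
\end{equation*}
Since $l\le h\mu\log_\varphi2<0.4h$, we have $l\le j\le h$. Define
\begin{equation*}
Q:=\sum_{I\subseteq\{1,\ldots,j\}}\min\Bigl\{1,\ m\prod_{i\in I}x_i\Bigr\}.
\end{equation*}
By Proposition~\ref{prop:iid}, each $I$ of size $l$ contributes $\gtrsim1$. Since $|jp-l|<1$, Stirling's formula gives $\binom jlp^l(1-p)^{j-l}\gtrsim h^{-1/2}$. In addition, $p^l(1-p)^{j-l}=(\lambda-1)^l\lambda^{-j}=\varphi^{-sl}\lambda^{-j}$. Therefore
\begin{equation} \label{eq:Q}
Q\gtrsim\binom jl\gtrsim h^{-1/2}m^s\lambda^j .
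\end{equation}

Next, consider any depth-first algorithm on the tree of height $j$, against the IID whose root has probability $r$. Let $\delta_v$ be the probability that it visits $v$. We claim that every concave function $f$ on $[0,1]$ satisfies
\begin{equation} \label{eq:concave}
\sum_{|v|=j}f(\delta_v)\ge\sum_{I\subseteq\{1,\ldots,j\}}f\Bigl(\prod_{i\in I}x_i\Bigr).
\end{equation}
Indeed, for $|v|=j-1$, the pair $(\delta_{v0},\delta_{v1})$ is a convex combination of $(\delta_v,x_j\delta_v)$ and $(x_j\delta_v,\delta_v)$. Thus $f(\delta_{v0})+f(\delta_{v1})\ge f(\delta_v)+f(x_j\delta_v)$. We repeat this argument one level higher with the concave function $t\mapsto f(t)+f(x_jt)$, and so on up to the root. This gives \eqref{eq:concave}. In particular,
\begin{equation} \label{eq:spread}
\sum_{|v|=j}\min\{1,m\delta_v\}\ge Q .
\end{equation}

Now we define a random ID on the tree of height $h$. For each node $v$ of depth $j$, independently, we do the following. Choose a leaf under $v$ uniformly, and call it the pivot. To each sub-tree that hangs off the path from $v$ to the pivot, give an independent, uniformly chosen reluctant assignment with value 0. These assignments are fixed for all rounds. In other words, their leaves have probability 0 or 1.

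The two values of the pivot give two assignments $\omega_v^0$ and $\omega_v^1$ under $v$, where $\omega_v^i$ gives $v$ the value $i$. By induction on $h-j$, each $\omega_v^i$ is uniform on the reluctant assignments with value $i$. We give the pivot the probability $x_j$ or $1-x_j$, according to the parity of $h-j$, so that $y_v=x_j$. Every outcome of this construction is an ID whose root has probability $r$. The values $X_{v,t}$ of the nodes $v$ of depth $j$ in the rounds $t$ are independent of each other, and independent of all the pairs $(\omega_v^0,\omega_v^1)$.

Fix a strategy $S$, and let $Z$ be the number of distinct nodes of depth $j$ that it visits. The history before the first visit to $v$, together with all the values $X$, is independent of $(\omega_v^0,\omega_v^1)$. By Proposition~\ref{prop:sw}~(2), the first visit to $v$ thus has conditional cost at least $\lambda^{h-j}/2$. Hence
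\begin{equation} \label{eq:first}
\max_{d:\mathrm{ID},r}C_m(S,d)\ge\tfrac12\lambda^{h-j}\,\mathbb{E}Z .
\end{equation}

It remains to bound $\mathbb{E}Z$. We condition on all the pairs, on all the coins of $S$, and on the rounds before round $t$. What $S$ sees under $v$ in round $t$ is then determined by $X_{v,t}$. So $S$ acts in this round as a depth-first algorithm on the tree of height $j$ with leaves $X_{v,t}$, and \eqref{eq:spread} applies. Let $B$ be the set of nodes of depth $j$ visited in earlier rounds. The conditional mean of the number of new nodes of depth $j$ visited in round $t$ is
\begin{equation*}
\sum_{v\notin B}\delta_v\ge\frac1m\sum_{v\notin B}\min\{1,m\delta_v\}\ge\frac{Q-|B|}{m}.
\end{equation*}
We take expectations, use $|B|\le Z$, and sum over the $m$ rounds. This gives $\mathbb{E}Z\ge Q-\mathbb{E}Z$, that is, $\mathbb{E}Z\ge Q/2$. The lemma follows from \eqref{eq:Q} and \eqref{eq:first}.
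\end{proof}

\begin{theorem} \label{thm:main}
$($\textbf{Main Theorem}$)$
Let $0<\rho\le1/2$ and $k=\lceil1/\rho\rceil$. There is a constant $K=K(\rho)$ such that the following hold for depth-first strategies on the uniform binary AND-OR tree, for all $h,m\ge1$ and all $r\in[\rho,1-\rho]$.

$(1)$ Suppose that $m\ge Kh^{14}n^\mu$. Then $(S_k,d_r)$ is a saddle point. To be precise, for every strategy $S$ and every ID $d\ne d_r$ whose root has probability $r$,
\begin{equation*}
C_m(S_k,d)<C_m(S_k,d_r)=m\,c_h(r)=C_m(S,d_r).
\end{equation*}
In particular, $V_h(m,r)=m\,c_h(r)$.

$(2)$ If $m\le n^\mu/(Kh^3)$ then $V_h(m,r)\ge2m\,c_h(r)$.

$(3)$ $K^{-1}h^{-1/2}m^s\lambda^h\le V_h(m,r)\le m\,c_h(r)+Kh\,m^s\lambda^h$.
\end{theorem}

\begin{proof}
Assertion (1) and the upper bound in (3) follow from Lemma~\ref{lem:upper} with $y=r$. The lower bound in (3) is Lemma~\ref{lem:lower}. Under the assumption of (2), Lemma~\ref{lem:lower} and \eqref{eq:mu} give
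\begin{equation*}
\frac{V_h(m,r)}{m\,c_h(r)}\gtrsim h^{-1/2}\Bigl(\frac{n^\mu}{m}\Bigr)^{1-s}\ge K^{1-s}h^{3(1-s)-1/2}\ge K^{1-s}.
\end{equation*}
Thus (2) holds for large $K$.
\end{proof}

\section{Removal of the Constraint} \label{section:unconstrained}

Let $c_h^*:=\max_{0\le r\le1}c_h(r)$. This is the equilibrium value among all IDs, considered by Liu and Tanaka. Lemma~\ref{lem:upper} allows the root to have any probability. For this reason, one fixed rule attains $c_h^*$ at every height $h\ge2$.

\begin{theorem} \label{thm:unconstrained}
There are absolute constants $k$ and $K$ such that the following hold for depth-first strategies, for all $h\ge2$ and $m\ge1$.

$(1)$ If $m\ge Kh^{14}n^\mu$ then every ID $d$ satisfies $C_m(S_k,d)\le m\,c_h^*$. Equality holds for exactly one ID, which is an IID. In particular, $V_h(m)=m\,c_h^*$.

$(2)$ If $m\le n^\mu/(Kh^3)$ then $V_h(m)\ge2m\,c_h^*$.

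$(3)$ $K^{-1}h^{-1/2}m^s\lambda^h\le V_h(m)\le m\,c_h^*+Kh\,m^s\lambda^h$.
\end{theorem}

\begin{proof}
Let $r_h$ be a maximizer of $c_h$. We first show that $r_h$ stays away from 0 and 1. Note that $c_h^*\ge c_h(\xi)=\varphi^h$.

\textbf{Case 1:} $2\le h\le8$. By \eqref{eq:xj}, both $c_h(0)$ and $c_h(1)$ are at most $2^{\lceil h/2\rceil}<\varphi^h$. Hence $0<r_h<1$.

\textbf{Case 2:} $h>8$. Apply Lemma~\ref{lem:cost}~(1) at height $h-8$, with $r=\xi$. The function $L$ is positive, and $\xi L(1)+\xi^2L(0)=L(\xi)=\varphi^{h-8}$. Thus $c_{h-8}\le L\le\varphi^{h-6}$ on $[0,1]$. By \eqref{eq:xj}, it follows that $c_h(y)\le c_8(y)\varphi^{h-6}$. Now $c_8(0)=c_8(1)=16<\varphi^6$. Hence $c_h(y)<\varphi^h$ on neighborhoods of 0 and 1 that do not depend on $h$.

Therefore, there is an absolute constant $\rho>0$ such that $r_h\in[\rho,1-\rho]$ for all $h\ge2$. We take $r=r_h$ and $k=\lceil1/\rho\rceil$. By Lemma~\ref{lem:cost}~(1), $L$ is the tangent line of the differentiable function $c_h$ at an interior maximum. So $L$ is the constant $c_h^*$. Lemma~\ref{lem:upper} gives (1) and the upper bound in (3). The remaining assertions follow from $V_h(m)\ge V_h(m,r_h)$ and Theorem~\ref{thm:main}.
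\end{proof}

\section{Comparison with a Deterministic Strategy} \label{section:deterministic}

If we ask only about the limit $m\to\infty$, we need neither coins nor the parameter $k$, and the tree need not be binary.

A tree is \emph{balanced}\/ if all leaves have the same depth, and internal nodes of equal depth have equally many children. We again use the NOR form. A visit to a node evaluates its children one by one, until a child has the value 1 or no child remains. Let $c_T(r)$ be the cost of depth-first search on a balanced tree $T$ against the IID whose root has probability $r$. For $0<r<1$, this is the equilibrium value among the IDs with that probability of the root \cite{PPNTY17}.

We define a strategy $P$, a cyclic form of the play-the-winner rule of Robbins \cite{Ro52}. Each internal node arranges its children in a circle, and keeps a pointer to one of them from round to round. The next child to be evaluated is always the one at the pointer. If it has the value 0, the pointer advances by one step. If it has the value 1, the pointer stays.

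\begin{theorem} \label{thm:deterministic}
Let $T$ be a balanced AND-OR tree, and let $d$ be an ID on $T$ whose root has probability $r$, where $0\le r\le1$. Then, for any initial pointers,
\begin{equation*}
\limsup_{m\to\infty}\frac{C_m(P,d)}{m}\le c_T(r).
\end{equation*}
\end{theorem}

\begin{proof}
We pass to a subsequence along which the upper limit is attained and each $N_v/m$ has a limit $\nu_v$. Put $\alpha_v:=\nu_vy_v$ and $\beta_v:=\nu_v(1-y_v)$. These are the rates of the visits to $v$ that return 0 and 1, respectively.

Let $v$ have children $u_1,\ldots,u_q$. A visit to $v$ meets exactly one child of value 1 if it returns 0, and none otherwise. Thus $\sum_i\beta_{u_i}=\alpha_v$. Since the pointer moves in a circle, the numbers of zeros returned by any two children differ by at most 1. Thus all $\alpha_{u_i}$ have a common value $\alpha'$. We claim the following.
\begin{equation} \label{eq:rotor}
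q\alpha'\le\Gamma_q(\alpha_v,\beta_v):=\sum_{i=1}^q\beta_v^{\,i/q}(\alpha_v+\beta_v)^{1-i/q}
\end{equation}
We may assume $\alpha'>0$, so that all $y_{u_i}$ are positive. Let $x$ be their geometric mean. Then $1-y_v=x^q$, and the right-hand side of \eqref{eq:rotor} is $\nu_v(x+\cdots+x^q)$. If $x=1$, the claim follows from $\alpha'\le\nu_v$. If $x<1$, it follows from the inequality of arithmetic and geometric means:
\begin{equation*}
\nu_v(1-x^q)=\alpha_v=\alpha'\sum_{i=1}^q\Bigl(\frac1{y_{u_i}}-1\Bigr)\ge q\alpha'\,\frac{1-x}{x}.
\end{equation*}

The function $\Gamma_q$ is nondecreasing in both variables, concave, and homogeneous of degree one. In particular, it is superadditive. Let $\alpha^{(j)}$ and $\beta^{(j)}$ be the sums of $\alpha_v$ and $\beta_v$ over depth $j$, and let $q_j$ be the number of children at that depth. Then $(\alpha^{(0)},\beta^{(0)})=(r,1-r)$, and
\begin{equation*}
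\beta^{(j+1)}=\alpha^{(j)}, \qquad \alpha^{(j+1)}\le\Gamma_{q_j}(\alpha^{(j)},\beta^{(j)}).
\end{equation*}
For the IID whose root has probability $r$, the same relations hold with equality. By monotonicity, $\alpha^{(j)}+\beta^{(j)}$ at the depth of the leaves is at most $c_T(r)$.
\end{proof}

\section{Conclusive Remarks} \label{section:remarks}

What changes if the searcher may use arbitrary decision trees that compute the root? Tarsi \cite{Ta83} proved that, on a balanced tree and against an IID with probability strictly between 0 and 1, a depth-first algorithm is optimal among all of them. Hence every strategy of this wider kind pays at least $m\,c_h(r)$ against $d_r$. Therefore, the saddle points in Theorems~\ref{thm:main}~(1) and \ref{thm:unconstrained}~(1) remain saddle points in the wider game.

In contrast, we have proved Lemma~\ref{lem:lower} only for depth-first strategies. Inequality \eqref{eq:concave} says that no depth-first algorithm concentrates its visits more than a fixed order does. We do not know whether a non-depth-first algorithm can concentrate them further. Thus we leave open whether the threshold exponent of the wider game is $\mu$ or a smaller number. We also leave open the exact power of $h$ in the depth-first threshold.

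\end{document}
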